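# Which Safe Pareto Improvements Survive Being Anticipated? A Characterization for Bargaining in Program Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe Pareto improvement (SPI) replaces the outcome of the players' default strategies with one that they all weakly prefer. DiGiovanni, Clifton and Macé gave conditions under which expected utility maximizers adopt SPIs that raise each of them to at least their worst efficient payoff, the Pareto meet minimum (PMM). But a player who expects an SPI may submit a more aggressive default than they would otherwise have used. We determine which payoff guarantees survive this response.

We study $n$-player bargaining problems with free disposal, in which anyone can force a conflict that is worst for all and programs may contain lookup tables. An audit exposes a false default with probability $\rho$ and never accuses an honest player. We prove that a guarantee can be delivered under every common prior, by mechanisms tailored to that prior, if and only if it is met by a renegotiation rule that stays within a factor $1-\rho$ of a nondecreasing affine function of each player's default payoff. One such rule then works for all beliefs.

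When the base game attains every efficient payoff, this gives sharp thresholds. Let $\kappa\in(0,1)$ be the fraction of each player's payoff range that lies above the PMM. Without audits, no improvement can be safely guaranteed. Guaranteeing the larger of the default payoff and the PMM is possible exactly when $\rho\ge\kappa/(1+\kappa)$. Every feasible guarantee is possible exactly when $\rho\ge\kappa$.

## 1 Introduction

AI systems that negotiate for people may be able to make binding commitments and to inspect one another's code. These abilities do not prevent bargaining failure. Two agents can commit to incompatible demands, each expecting the other to yield. A central task for cooperative AI is to make such failures less costly without first settling who deserves what.

*Safe Pareto improvements* [16] are designed for this task. The players work out what their default strategies would have done and then jointly do something better. DiGiovanni, Clifton and Macé [5] (hereafter "DCM") study SPIs among expected utility maximizers in program games. They show that if players believe renegotiation will not be punished, each weakly prefers a program that renegotiates at least up to the *Pareto meet minimum*.

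An SPI improves on the defaults that the players actually submit. For the players to be better off than in a world without the SPI, these must be the defaults that they *would have* submitted in that world. Yet the cost of conflict is one reason to choose a moderate default. Reading a counterpart's code does not help, because it shows which default was chosen and not which would have been.

We ask which improvements remain possible when every player anticipates the renegotiation procedure and responds optimally. We allow any procedure, including iterated renegotiation, mediation, and bets between the players on each other's behavior. We also allow imperfect audits of a player's counterfactual default, such as might come from inspecting an agent's development records.

Throughout, we assume that any player can force a conflict outcome that is worst for everyone, that utility can be discarded, and that programs can contain finite lookup tables. Audits never accuse an honest player. We make three contributions.

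1. **We characterize the guarantees that survive anticipation** (Theorem 1). They are exactly those met by a rule that is affine in each player's default payoff, up to a factor set by the audit probability. A designer who knows the common prior and elicits entire belief hierarchies can guarantee no more, in the worst case, than one fixed rule that ignores beliefs.

2. **We find how much verification SPIs need**, when the base game attains all efficient payoffs (Theorem 2). An unaudited player who cares which efficient outcome is chosen cannot be safely guaranteed any gain. However, the audit probability needed for DCM's guarantee, or for full efficiency, falls as conflict becomes more destructive. If losing the bargain is better than conflict by one hundred times the amount in dispute, a detection rate of 1% suffices for every guarantee.

3. **We show what weaker notions of safety allow without audits**, under the same assumptions. We give the exact tradeoff between raising the conflict payoff and harming a player (Proposition 3). In every two-player problem with more than one efficient payoff, we also find a common prior under which any change to the default outcomes leaves some type worse off in expectation (Theorem 4).

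## 2 Related Work

**Safe Pareto improvements.** Oesterheld and Conitzer [16] introduced SPIs, and DCM constructed them in program games [20]. DCM compare programs while holding fixed a player's beliefs about the counterpart's program. We let that program respond to the availability of renegotiation, so our results do not contradict theirs.

The closest work is by Sauerberg and Oesterheld [17, 18], who study two extremes. If defaults can be revealed perfectly, any inefficient outcome can be improved [17]. Without such revelation, they consider token games *isomorphic* to the original game, whose payoff maps are affine by definition. They observe that, with two players, two distinct efficient payoffs force such a map to be the identity. We use that observation in Theorem 2(1). What is new here is that, in program games, no other mechanism guarantees more than an affine map does, and that the whole range between the two extremes can be characterized. They also obtain SPIs by selling a security to an outside party [18]. This relies on outside funds, which Theorem 2 excludes.

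**Moral hazard and conflict.** That cheaper conflict invites aggression is familiar from the Hawk–Dove game [11] and from the chilling effect of arbitration [19]. Related concerns about incentives appear in informal discussions of SPIs [4]. Private information can make inefficiency unavoidable in trade [13], crisis bargaining [6] and subjective performance evaluation [10]. Kattwinkel et al. [8] characterize the limits on eliciting information from two agents with opposed interests. In our setting payoffs are commonly known, and players are uncertain only about each other's programs and beliefs.

**Robust mechanism design and verification.** We quantify over type spaces as in Bergemann and Morris [2]. Morris and Ui [12] and Tewolde and Conitzer [21] study payoff transformations that preserve best responses. Our mechanisms need not be payoff transformations at all. Our audits are a form of probabilistic verification [1, 3], and multiplicative incentive constraints like ours appear in Mylovanov and Zapechelnyuk [14]. Our main construction uses the idea, due to Lipman [9], that a common prior can reproduce inconsistent beliefs up to any finite order.

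## 3 Anticipated Renegotiation in Program Games

This section defines the setting and says what it means for a guarantee to survive anticipation. Table 2 collects the notation. Longer proofs are in the appendix.

### 3.1 Setup: Program Games and Environments

There are $n\ge2$ players. The base game has action profiles $A=\prod_i A_i$ and commonly known payoffs $u:A\to\mathbb R^n_{\ge0}$. For vectors, $x\succeq y$ means $x_i\ge y_i$ for all $i$, and $x\vee y$ is the coordinatewise maximum. We extend both pointwise to functions.

The *feasible set* $F\subset\mathbb R^n_{\ge0}$ consists of the payoffs that a joint procedure can deliver. It is compact and convex, contains $u(A)$, and allows free disposal: if $y\in F$ and $y\succeq x\succeq0$, then $x\in F$. A point of $F$ is *efficient* if no other point of $F$ weakly dominates it. Write

$$b_i=\max_{y\in F}y_i,\qquad m_i=\inf\{y_i: y\in F\text{ is efficient}\}.$$

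The vector $m$ is the PMM. Every $y\in F$ lies weakly below an efficient point, so $y\vee m\in F$.

As in Nash's bargaining problem [15], agreement requires everyone's consent.

**Assumption 1.** Each player has a *veto* action. If anyone plays it, all players receive $0$. Some profile $a^\circ$ gives every player a positive payoff.

We write $d$ for the profile in which everyone vetoes, and call it *conflict*.

Each player submits a program $p_i\in P_i$, which reads the other programs and returns an action. All programs halt against each other. The profile $p$ results in the action profile $a(p)$. We need only one property of the program space.

**Assumption 2.** Take any finite label sets $M_1,\dots,M_n$ and any partial function from $\prod_iM_i$ to $A$, called a *table*. Then each $P_i$ contains a distinct *table program* for each label in $M_i$. If all submitted programs belong to this table and it has an entry at their labels, each plays its part of that entry. Otherwise a table program vetoes.

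Table programs need only syntactic comparison [7, 20]. Their code consists of a common interpreter, the table, and a label.

An environment describes what would happen if no renegotiation procedure were offered.

**Definition 1.** An **environment** consists of finite type sets $T_i$, a belief $\beta_i(t_i)$ over $T_{-i}$ for each type, and a **default program** $\sigma_i(t_i)\in P_i$ for each type, such that

$$\sigma_i(t_i)\in\arg\max_{p_i\in P_i}\ \mathbb E_{t_{-i}\sim\beta_i(t_i)}\,u_i\big(a(p_i,\sigma_{-i}(t_{-i}))\big).$$

It has a **common prior** if all beliefs are conditionals of one distribution on $T=\prod_iT_i$ that gives every type positive probability.

At every type profile, the defaults form a subjective equilibrium in DCM's sense. In addition, rationality is common belief.

**Example 1. (Anticipated renegotiation)** In DCM's Scheduling Game, two players each pick one of three meeting slots. Agreeing on slot 1, 2 or 3 gives $(3,1)$, $(1,3)$ or $(1,1)$, respectively, and disagreeing gives $(0,0)$. We add public randomization and a veto, which skips the meeting. The PMM is $(1,1)$.

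Each player is a hawk or a dove, with the table programs and common prior in Table 1. A hawk insists on their favorite slot. A dove yields to a hawk and flips a coin with another dove.

| | Hawk | Dove |
|---|---|---|
| **Hawk** | $(0,0)$, probability $1/10$ | $(3,1)$, probability $3/10$ |
| **Dove** | $(1,3)$, probability $3/10$ | $(2,2)$, probability $3/10$ |

*Table 1: Default payoffs and prior in Example 1.*

A hawk expects $9/4$ and would get $7/4$ from the dove program. A dove expects $3/2$ from either program. So this is an environment.

Now announce that conflict will be renegotiated to the PMM. A dove who submits the hawk program then expects $2$. Indeed, the hawk program now weakly dominates the dove program. If all types submit it, everyone gets $1$, and every type is worse off than before.

### 3.2 Mechanisms and Audits

A better procedure might avoid this failure, so we allow all procedures. A procedure may ask each player to state their default program and may audit that statement once. A true statement always passes. A false statement by player $i$ fails with probability $\rho_i\in[0,1]$, independently of everything else. A player may also fail on purpose. The case $\rho_i=0$ means that player $i$ cannot be audited.

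**Definition 2.** A **mechanism** for an environment is a function $v:T\to F$. It is **incentive compatible** if, for all $i$ and all $t_i,t_i'\in T_i$,

$$\mathbb E_{t_{-i}\sim\beta_i(t_i)}\,v_i(t_i,t_{-i})\ \ge\ (1-\rho_i)\,\mathbb E_{t_{-i}\sim\beta_i(t_i)}\,v_i(t_i',t_{-i}).\tag{1}$$

This covers every procedure, by the usual revelation argument. Take any Bayesian equilibrium of the procedure, and let $v(t)$ be its expected payoff at $t$. Type $t_i$ can copy the strategy of $t_i'$ and reproduce that type's audit result with probability at least $1-\rho_i$. In the remaining event it gets at least $0$. Hence (1) holds.

**Definition 3.** A **guarantee** is a function $g:A\to F$. It is **safe** if $g\succeq u$. It **survives anticipation** if every environment with a common prior has an incentive compatible mechanism $v$ such that

$$v(t)\succeq g\big(a(\sigma(t))\big)\quad\text{for every $t$ of positive probability.}$$

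For example, DCM's guarantee is $g=u\vee m$, which gives each player the larger of their default payoff and their PMM payoff.

Definition 3 is generous to the designer. The players share a prior, the designer knows it, and the designer chooses the equilibrium. The next definition is much more demanding.

**Definition 4.** A **renegotiation rule** is a function $r:A\to F$, used as follows. The players state defaults $p$ and are audited. They receive $r(a(p))$ if all pass, and conflict otherwise. The rule is **truthful for all beliefs** if

$$\mathbb E_{p_{-i}\sim q}\,r_i(a(p_i,p_{-i}))\ \ge\ (1-\rho_i)\,\mathbb E_{p_{-i}\sim q}\,r_i(a(p_i',p_{-i}))$$

for every player $i$, every discrete distribution $q$ on $P_{-i}$, every best response $p_i$ to $q$ in the original program game, and every $p_i'\in P_i$.

Such a rule never asks about beliefs. If $r\succeq u$ and declining the rule restores default play, then no player gains by declining.

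## 4 The Guarantees That Survive Anticipation

### 4.1 A Characterization

The two definitions turn out to support the same guarantees.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $\rho\in[0,1]^n$. For any guarantee $g$, the following are equivalent.*

*(a) The guarantee $g$ survives anticipation.*

*(b) There are a renegotiation rule $r\succeq g$ and nondecreasing affine functions $\ell_i:\mathbb R\to\mathbb R$ such that*

$$(1-\rho_i)\,r_i(a)\ \le\ \ell_i(u_i(a))\ \le\ r_i(a)\qquad\text{for all $i$ and all $a\in A$.}\tag{2}$$

*(c) Some renegotiation rule $r\succeq g$ is truthful for all beliefs.*

*Proof sketch.* Under (2), honesty earns at least $\ell_i$ of the default's expected payoff. A lie earns at most $\ell_i$ of the stated program's expected payoff, which is no larger. This gives (c), and (c) gives (a).

For the remaining direction, suppose (b) fails. A separating hyperplane gives each player $i$ two distributions over outcomes, $\mu_i$ for honesty and $\nu_i$ for a lie, such that no assignment of payoffs to outcomes deters all $n$ lies. Two obstacles remain. The distributions $\mu_i$ generally disagree, and a mechanism can use much more than the outcome.

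We address both by placing types on a high-dimensional grid. A prior that varies exponentially along the grid gives every interior type of player $i$ essentially the belief $\mu_i$. We then average the incentive constraints uniformly over types, rather than according to the prior. This removes the mechanism's dependence on types, and the boundary becomes negligible. The average deters all $n$ lies, which is a contradiction. See Appendix A. ∎

The proof shows that one can take $r_i=\max\{g_i,\ell_i\circ u_i\}$. So the search over all procedures reduces to a choice of $2n$ numbers. When $A$ is finite and $F$ is a polytope, (b) is a linear feasibility problem.

### 4.2 How Much Verification Is Needed

We now suppose that the players could have reached any efficient payoff on their own.

**Assumption 3.** Every efficient point of $F$ equals $u(a)$ for some $a\in A$.

This holds, for example, for a finite game with public randomization, when $F$ adds only free disposal. Define

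$$\kappa_i=\frac{b_i-m_i}{b_i}.$$

This is the fraction of player $i$'s payoff range that is at stake among efficient outcomes. It is small when conflict is much worse than losing the bargain.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

1. *If $\rho_i=0$ and $\kappa_i>0$, then every safe guarantee that survives anticipation has $g_i=u_i$.*
2. *Let $z\in F$. The safe guarantee that replaces the payoff vector $0$ by $z$, and leaves all others unchanged, survives anticipation if and only if*
$$(1-\rho_i)\,\kappa_i z_i\le\rho_i m_i\quad\text{for all }i.\tag{3}$$
3. *The guarantee $u\vee m$ survives anticipation if and only if $\rho_i\ge\kappa_i/(1+\kappa_i)$ for every $i$ with $m_i>0$.*
4. *All guarantees survive anticipation if and only if $\rho_i\ge\kappa_i$ for every $i$.*
5. *Let $n=2$ and let $z$ be efficient. Some safe guarantee that takes only efficient values and sends $d$ to $z$ survives anticipation if and only if (3) holds.*

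*Proof sketch.* A safe rule must leave efficient outcomes unchanged. So (2) bounds $\ell_i$ from above at $m_i$, and from below at $0$ and $b_i$. A line satisfies these three bounds exactly when (3) holds. See Appendix B. ∎

Inequality (3) gives the PMM a second role. A player who expects to lose the bargain still has $m_i$ to forfeit in a failed audit, and this is what deters them from posing as a hawk. If $m_i=0$ and $\rho_i<1$, their conflict payoff cannot be safely raised at all.

**Example 2. (Audit thresholds)** In the Scheduling Game, $\kappa_i=2/3$. DCM's guarantee needs detection probability $2/5$. Replacing conflict by a fair coin flip between slots 1 and 2 needs $4/7$. At $2/3$, every guarantee survives. If instead $m_i=100$ and $b_i=101$, every guarantee survives at detection probability $1/101$.

### 4.3 Relaxing Safety

Without audits, one might accept a bounded loss for some players in return for cheaper conflict. Theorem 1 gives the exact tradeoff.

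**Proposition 3.** *Suppose Assumptions 1–3 hold and $\rho=0$. Fix $z\in F$ and $\delta\succeq0$. Let $g(a)=z$ if $u(a)=0$, and $g(a)=(u(a)-\delta)\vee0$ otherwise. Define*

$$\ell_i(s)=z_i+\max\{b_i-\delta_i-z_i,\,0\}\,\frac{s}{b_i}.$$

*Then $g$ survives anticipation if and only if $(\ell_i(u_i(a)))_i\in F$ for every $a$.*

*Proof.* By Theorem 1, $g$ survives if and only if it is dominated by a feasible rule $r_i=\ell_i'\circ u_i$, with each $\ell_i'$ affine and nondecreasing. Such a rule dominates $g$ exactly when $\ell_i'(0)\ge z_i$ and $\ell_i'(b_i)\ge b_i-\delta_i$. The function $\ell_i$ is the smallest on $[0,b_i]$ with these properties. The claim follows by free disposal. ∎

In the Scheduling Game, suppose each player may lose at most $\delta\le1$. The best symmetric conflict payoff is then $2\delta$. It is attained by imposing the even split with probability $\delta$ and otherwise leaving the defaults alone. So in this game no procedure offers a better symmetric tradeoff than occasional compulsory arbitration.

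Another relaxation asks only that each type be no worse off *in expectation*. This allows bets and other trades of payoff across outcomes. Even then, a two-type environment can rule out every change.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $n=2$, $\rho=0$, and $F$ has more than one efficient point. There is an environment with two types per player and a full-support common prior such that:*

1. *conflict occurs by default with positive probability; and*
2. *the only incentive compatible mechanism that gives every type at least its default expected payoff is the default itself, $v(t)=u(a(\sigma(t)))$.*

*Proof sketch.* As in Example 1, doves are indifferent between the two programs and hawks rarely meet hawks. Softening conflict makes it attractive for doves to imitate hawks. Keeping them honest takes payoff from hawks in their frequent meetings with doves. This costs hawks more than they gain in their rare conflicts. See Appendix C. ∎

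Example 1 itself has this property, even with unlimited transfers between the two players.

*Remark.* For two players, the veto can be weakened. It suffices that some profile $d$ has payoff $0$ and that each player has an action holding the other to at most their PMM payoff. Table programs then use that action in place of the veto. Chicken and the Scheduling Game without a veto are of this kind. Theorem 4 and parts 2–5 of Theorem 2 remain true (Appendix C).

| Symbol | Meaning |
|---|---|
| $a(p)$ | action profile produced by the programs $p$ |
| $F$, $d$ | feasible payoffs; conflict, with payoff $0$ |
| $b_i$, $m_i$, $\kappa_i$ | best payoff; PMM payoff; $(b_i-m_i)/b_i$ |
| $\sigma_i(t_i)$ | program that type $t_i$ would use without renegotiation |
| $\rho_i$ | probability that a false default is exposed |
| $g$, $v$, $r$ | guarantee; mechanism; renegotiation rule |

*Table 2: Notation.*

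## 5 Discussion

In the bargaining problems studied here, better protocol design cannot replace evidence about what a player would have done without renegotiation. That evidence can be weak when conflict is very destructive. Several questions remain.

- Our audits never accuse an honest player. What is the characterization when they sometimes do?
- Our impossibility results are worst-case over environments. How much more is possible for restricted classes of beliefs or programs?
- What replaces Theorem 1 when players cannot force the worst outcome?
- Our rules make honesty an equilibrium, but perhaps not the only one, and players must still agree on a rule. Can they be combined with DCM's approach to SPI selection?
- Which audits of real AI systems achieve the detection rates in Theorem 2?

## A Proof of Theorem 1

Write $\bar b=\max_ib_i$. The main step extracts payoffs that depend only on outcomes from mechanisms that depend on types.

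**Lemma 5.** *Suppose Assumptions 1 and 2 hold and $g$ survives anticipation. Let $B\subseteq A$ be finite and contain $d$ and $a^\circ$. For each $i$, let $\mu_i,\nu_i$ be distributions on $B$ with $\mathbb E_{\nu_i}u_i\le\mathbb E_{\mu_i}u_i$. Then there is $w:B\to F$ with $w\succeq g$ on $B$ and*

$$\mathbb E_{\mu_i}w_i\ge(1-\rho_i)\,\mathbb E_{\nu_i}g_i\quad\text{for all }i.$$

*Proof.* The set $\mathcal W=\{w:B\to F\mid w\succeq g\text{ on }B\}$ is nonempty, compact and convex.

Let $\upsilon$ be uniform on $B$, and let $\mathbf 1_d$ be the point mass at $d$. Replace $\mu_i$ by $(1-\varepsilon)\mu_i+\varepsilon\upsilon$ and $\nu_i$ by $(1-\varepsilon)\nu_i+\frac\varepsilon2(\upsilon+\mathbf 1_d)$. By compactness of $\mathcal W$, it suffices to prove the claim for each small $\varepsilon>0$. Since $\mathbb E_\upsilon u_i>0$, we may thus assume that all the distributions have full support and that

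$$\mathbb E_{\nu_i}u_i<s_i:=\mathbb E_{\mu_i}u_i.$$

**Step 1: Types.** Choose an integer $L$ with $\bar b/L<s_i$ for all $i$. Let $\Xi=B^{n+1}\times\{1,\dots,L\}$, with elements $\xi=(\xi_0,\xi_1,\dots,\xi_n,l)$. Define distributions on $\Xi$ by

$$q_i(\xi)=\frac1L\,\mu_i(\xi_0)\prod_{k=1}^n\nu_k(\xi_k).$$

Then $0<q_i(\xi)\le1/L$.

Let $K=n|\Xi|$, and index the unit vectors of $\mathbb Z^K$ as $e_{i,\xi}$. Fix $N\ge1$ and let $X=\{0,\dots,N\}^K$. For $(x,\xi)\in X\times\Xi$, define the type profile

$$\theta(x,\xi)=(x+e_{1,\xi},\ \dots,\ x+e_{n,\xi}).$$

The difference of its first two components determines $\xi$, so these profiles are distinct. There are three kinds of types.

- The *main types* of player $i$ are the vectors that occur as $\theta_i(x,\xi)$. Those in $\{1,\dots,N\}^K$ are *interior*.
- Each main type has a *twin*, which is a new type of the same player. Write $\theta^i(x,\xi)$ for $\theta(x,\xi)$ with player $i$'s type replaced by its twin.
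- For each type $\tau$ that is a twin or a non-interior main type, add a profile $h^\tau=(h^\tau_1,\dots,h^\tau_n)$ of new *helper* types.

**Step 2: Programs and prior.** For $x\in\mathbb Z^K$, let

$$\chi(x)=\prod_{i,\xi}q_i(\xi)^{-x_{i,\xi}},\qquad\text{so that}\qquad\chi(x-e_{i,\xi})=\chi(x)\,q_i(\xi).\tag{4}$$

Use the types as the labels of a table, and let each type's default be its table program. The table's entries and the unnormalized prior are as follows, where $\eta>0$ is small and $W$ is large.

| Type profile | Table entry | Prior weight |
|---|---|---|
| $\theta(x,\xi)$ | $\xi_0$ | $\chi(x)$ |
| $\theta^i(x,\xi)$ | $\xi_i$ | $\eta\chi(x)$ |
| $(\tau,h^\tau_{-i})$, where $\tau$ is a type of player $i$ | $a^\circ$ | $W$ |
| $h^\tau$ | $a^\circ$ | $W^2$ |

All other profiles have no entry and weight zero. Every type has positive probability.

**Step 3: The defaults are optimal.** A program outside the table is vetoed and earns $0$, so we need only compare table programs.

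Let $t$ be an interior type of player $i$. For every $\xi$, the point $x_\xi=t-e_{i,\xi}$ lies in $X$. By (4), the belief of $t$ is proportional to

$$q_i(\xi)\ \text{ on }\ \theta(x_\xi,\xi),\qquad\eta\,q_i(\xi)\ \text{ on }\ \theta^k(x_\xi,\xi)\ \text{ for each }k\ne i.\tag{5}$$

Consider first the limiting belief at $\eta=0$. The program of $t$ earns $s_i$. The program of its twin earns $\mathbb E_{\nu_i}u_i<s_i$.

We claim that any other table program has an entry against $\theta_{-i}(x_\xi,\xi)$ for at most one $\xi$. Fix $j\ne i$ and put $f_\xi=e_{j,\xi}-e_{i,\xi}$, so that player $j$'s type is $t+f_\xi$.

- For a main type $t'\ne t$ or its twin, an entry requires $t'-t=f_\xi-f_{\xi'}$ for some $\xi'\ne\xi$. This vector determines $\xi$, because $(j,\xi)$ is its only coordinate of the form $(j,\cdot)$ with value $+1$.
- For a helper $h_i^\tau$, an entry requires $n=2$ and $\tau=t+f_\xi$. This also determines $\xi$.

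Such a program therefore earns at most $\bar b/L<s_i$. These finitely many inequalities are strict, so all interior types have optimal defaults for small $\eta$. Their beliefs do not depend on $W$.

Now let $\tau$ be a twin or a non-interior main type of player $i$. As $W\to\infty$, its belief concentrates on $h^\tau_{-i}$. Against that profile, the programs of $\tau$ and $h_i^\tau$ earn $u_i(a^\circ)>0$, and all others earn $0$. The program of $h_i^\tau$ earns $0$ against every other profile. So $\tau$'s default is optimal for large $W$.

The helper $h_i^\tau$ is certain of $h^\tau_{-i}$, so its default is optimal too. For $j\ne i$, the belief of $h_j^\tau$ concentrates on $h^\tau_{-j}$ as $W\to\infty$. Only its own program earns a positive payoff against that profile. Thus, for large $W$, we have an environment with a common prior.

**Step 4: Averaging.** Let $v$ be an incentive compatible mechanism that delivers $g$ in this environment. Then

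$$v(\theta(x,\xi))\succeq g(\xi_0),\qquad v(\theta^i(x,\xi))\succeq g(\xi_i).$$

Apply (1) to an interior type $t$ of player $i$ imitating its twin. Using (5) and $0\le v_i\le\bar b$, we get

$$\sum_\xi q_i(\xi)\,v_i\big(\theta(t-e_{i,\xi},\xi)\big)\ \ge\ (1-\rho_i)\,\mathbb E_{\nu_i}g_i-n\eta\bar b.\tag{6}$$

For $a\in B$, let $w(a)$ be the expectation of $v(\theta(x,\xi))$ when $\xi_0=a$, the $\xi_k$ have distributions $\nu_k$, and $x$ and $l$ are uniform, all independently. By convexity, $w\in\mathcal W$.

Sum (6) over the $N^K$ interior types of player $i$. Each pair $(x,\xi)$ occurs at most once, and $v_i\ge0$. Dividing by $|X|=(N+1)^K$ gives

$$\mathbb E_{\mu_i}w_i\ \ge\ \Big(\frac N{N+1}\Big)^K\Big[(1-\rho_i)\,\mathbb E_{\nu_i}g_i-n\eta\bar b\Big].$$

The same $w$ satisfies this for every $i$, and $K$ does not depend on $N$. Let $N\to\infty$ and $\eta\to0$, and take a limit point in $\mathcal W$. ∎

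**Proof that (a) implies (b).** Fix $B$ and $\mathcal W$ as in the lemma. Let $\mathcal L$ be the set of functions $y:B\to\mathbb R^n$ for which there are $\alpha_i\ge0$ and $c_i\in\mathbb R$ with

$$(1-\rho_i)g_i(a)\le\alpha_iu_i(a)+c_i\le y_i(a)\quad\text{for all $i$ and all $a\in B$.}$$

This set is a projection of a nonempty polyhedron, so it is closed and convex. It is also closed under increasing any coordinate. We claim that it meets $\mathcal W$.

Otherwise, strict separation gives a vector $\omega$ with

$$\max_{w\in\mathcal W}\omega\cdot w<\inf_{y\in\mathcal L}\omega\cdot y.\tag{7}$$

The infimum is finite, so $\omega\succeq0$. Write $\omega_i(a)=\lambda_i\mu_i(a)$, where $\lambda_i\ge0$ and $\mu_i$ is a distribution on $B$. Linear programming duality gives

$$\min\big\{\alpha\,\mathbb E_{\mu_i}u_i+c\ :\ \alpha\ge0,\ \ \alpha u_i+c\ge(1-\rho_i)g_i\text{ on }B\big\}$$

$$=\ \max\big\{(1-\rho_i)\,\mathbb E_\nu g_i\ :\ \nu\text{ a distribution on }B,\ \ \mathbb E_\nu u_i\le\mathbb E_{\mu_i}u_i\big\}.$$

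Both programs are feasible, so they have optimal solutions $(\alpha_i,c_i)$ and $\nu_i$. The function $y$ given by $y_i=\alpha_iu_i+c_i$ belongs to $\mathcal L$. Lemma 5 gives $w\in\mathcal W$ with $\mathbb E_{\mu_i}w_i\ge\mathbb E_{\mu_i}y_i$ for all $i$. Hence $\omega\cdot w\ge\omega\cdot y$, contradicting (7). This proves the claim.

It remains to pass from $B$ to $A$. Let $Q_B$ be the set of $(\alpha,c)\in\mathbb R^n_{\ge0}\times\mathbb R^n$ such that, writing $\ell_i(s)=\alpha_is+c_i$, every $a\in B$ satisfies

$$\ell_i(u_i(a))\ge(1-\rho_i)g_i(a)\ \text{ for all }i,\qquad g(a)\vee\big(\ell_i(u_i(a))\big)_i\in F.$$

The set $Q_B$ is closed, and it is nonempty by the claim and free disposal. It is bounded, since the conditions at $d$ give $0\le c_i\le\bar b$ and those at $a^\circ$ give $\alpha_i\le\bar b/u_i(a^\circ)$. Also $Q_B\cap Q_{B'}=Q_{B\cup B'}$. By compactness, some $(\alpha,c)$ belongs to every $Q_B$.

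Set $r_i=\max\{g_i,\ell_i\circ u_i\}$. Then $r$ takes values in $F$, dominates $g$, and satisfies the right inequality of (2). The left inequality holds because $\ell_i\circ u_i\ge(1-\rho_i)g_i\ge0$.

**Proof that (b) implies (c).** Let $p_i$ be a best response to $q$, and let $p_i'$ be any program. By (2), and because $\ell_i$ is affine and nondecreasing,

$$\begin{aligned}\mathbb E_q\,r_i(a(p_i,p_{-i}))&\ge\ell_i\big(\mathbb E_q\,u_i(a(p_i,p_{-i}))\big)\\&\ge\ell_i\big(\mathbb E_q\,u_i(a(p_i',p_{-i}))\big)\\&\ge(1-\rho_i)\,\mathbb E_q\,r_i(a(p_i',p_{-i})).\end{aligned}$$

**Proof that (c) implies (a).** In any environment, the mechanism $v(t)=r(a(\sigma(t)))$ is incentive compatible and delivers $g$. ∎

## B Proof of Theorem 2

**Necessity.** Let $g$ be a safe guarantee that survives anticipation, and take $r$ and $\ell$ from Theorem 1. If $u(a)$ is efficient, then $r(a)\succeq u(a)$ forces $r(a)=u(a)$. The value $b_i$ is attained at an efficient point, and $m_i$ is a limit of values at efficient points. So Assumption 3 and (2) give

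$$\ell_i(m_i)\le m_i,\qquad\ell_i(b_i)\ge(1-\rho_i)b_i,\qquad\ell_i(0)\ge(1-\rho_i)g_i(d).$$

Since $m_i=(1-\kappa_i)b_i$ and $\ell_i$ is affine,

$$m_i\ge\kappa_i\ell_i(0)+(1-\kappa_i)\ell_i(b_i)\ge(1-\rho_i)\big(\kappa_ig_i(d)+m_i\big).$$

Equivalently,

$$(1-\rho_i)\,\kappa_i\,g_i(d)\le\rho_im_i.\tag{8}$$

This proves necessity in parts 2 and 5. For part 3, substitute $g(d)=m$. For part 4, use the guarantee of part 2 with $z_i=b_i$.

For part 1, if $\rho_i=0$ then $r_i=\ell_i\circ u_i$, so $\ell_i$ fixes every efficient payoff of player $i$. If $\kappa_i>0$, there are at least two of these. Thus $\ell_i$ is the identity and $u_i\le g_i\le r_i=u_i$.

**Sufficiency.** Suppose $z\in F$ satisfies (3), and define

$$\ell_i(s)=(1-\rho_i)\Big(z_i+\big(1-\tfrac{z_i}{b_i}\big)s\Big).$$

Its slope lies in $[0,1]$, and (3) says that $\ell_i(m_i)\le m_i$. Hence, for $0\le s\le b_i$,

$$(1-\rho_i)\max\{s,z_i\}\ \le\ \ell_i(s)\ \le\ \max\{s,m_i\}.\tag{9}$$

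*Part 2.* Put $r_i=\max\{g_i,\ell_i\circ u_i\}$. If $u(a)=0$, then $r(a)=z$. Otherwise $r(a)\preceq u(a)\vee m$ by (9). So $r$ is feasible, and the left inequality of (9) gives (2).

*Part 3.* Take $z=m$ and $r=u\vee m$. Then (9) is (2).

*Part 4.* Given any $g$, let $r(a)$ be an efficient point weakly above $g(a)$. Then $(1-\rho_i)r_i(a)\le(1-\kappa_i)b_i=m_i\le r_i(a)$. So (2) holds with the constant functions $\ell_i=m_i$.

*Part 5.* By (9), any rule with efficient values and $u\preceq r\preceq u\vee z$ satisfies (2). It thus suffices to find, for each $y\in F$, an efficient point between $y$ and $y\vee z$.

If $y\preceq z$, take $z$. Otherwise, say $y_1>z_1$. Let $f$ be the largest number with $(y_1,f)\in F$. Then $y_2\le f<z_2$, because $z$ is efficient.

Suppose another point $y'\in F$ weakly dominates $(y_1,f)$. Maximality of $f$ gives $y'_1>y_1$. The segment from $z$ to $y'$ then contains a point with first coordinate $y_1$ and second coordinate above $f$, which is a contradiction. So $(y_1,f)$ is the required point. ∎

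## C Proof of Theorem 4

**The environment.** The efficient frontier is the graph of a strictly decreasing concave function on $[m_1,b_1]$. Choose three points $e^1,e^0,e^2$ on it, none an endpoint, with $e^1_1>e^0_1>e^2_1$. Writing $j$ for the player other than $i$, we have

$$e^i_i>e^0_i>e^j_i>m_i\ge0.$$

At each of these points, $F$ has a supporting line with a strictly positive normal.

Each player has types $H$ and $D$, with corresponding table programs. The table gives payoff $e^i$ when only player $i$ is $H$, payoff $e^0$ at $(D,D)$, and conflict at $(H,H)$. Define

$$\gamma_i=\frac{e^j_i}{e^i_i-e^0_i}>0.$$

The prior weights are $1$ on $(D,D)$, $1/\gamma_i$ on the profile where only player $i$ is $D$, and $\varepsilon$ on $(H,H)$.

Type $D$ of player $i$ gives odds $\gamma_i:1$ to facing $D$ rather than $H$. It is indifferent between the two programs, since $e^j_i+\gamma_ie^0_i=\gamma_ie^i_i$. Type $H$ gives odds $\Gamma_i:1$, where $\Gamma_i=1/(\varepsilon\gamma_j)$. For small $\varepsilon$ we have $\Gamma_i>\gamma_i$, so it strictly prefers its own program. Programs outside the table earn $0$. So all defaults are optimal.

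**The constraints.** Let $v$ be incentive compatible and give every type at least its default expected payoff. Write $x_i^{HD}$ for player $i$'s gain over the default when $i$ is $H$ and $j$ is $D$, and similarly for the other profiles. Put $Y_i=x_i^{DH}+\gamma_ix_i^{DD}$.

Neither type loses in expectation, and $D$ does not gain by imitating $H$. Hence

$$x_i^{HH}+\Gamma_ix_i^{HD}\ge0,\qquad Y_i\ge0,\qquad Y_i\ge x_i^{HH}+\gamma_ix_i^{HD}.\tag{10}$$

The first and third inequalities imply

$$-x_i^{HD}\le\frac{Y_i}{\Gamma_i-\gamma_i}.\tag{11}$$

The supporting lines give constants $k_i,\lambda_i>0$, independent of $\varepsilon$ and $v$, such that

$$x_j^{DH}\le-k_ix_i^{HD},\qquad\sum_i\lambda_i\gamma_ix_i^{DD}\le0.\tag{12}$$

Combining (11) and (12),

$$\sum_i\lambda_iY_i\ \le\ \sum_i\lambda_ix_i^{DH}\ \le\ -\sum_i\lambda_jk_ix_i^{HD}\ \le\ \sum_i\frac{\lambda_jk_i}{\Gamma_i-\gamma_i}\,Y_i.\tag{13}$$

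Choose $\varepsilon$ so small that $\lambda_jk_i/(\Gamma_i-\gamma_i)<\lambda_i$ for both players. Since $Y_i\ge0$, (13) forces $Y_1=Y_2=0$.

Now (11) gives $x_i^{HD}\ge0$, and (13) then gives $x_i^{HD}=0$. By (10), $x_i^{HH}=0$. By (12), $x_i^{DH}\le0$, so $Y_i=0$ gives $x_i^{DD}\ge0$. The second inequality in (12) forces $x_i^{DD}=0$, and hence $x_i^{DH}=0$. Thus $v$ is the default. ∎

**Example 1.** There, $\gamma_i=k_i=\lambda_i=1$ and $\Gamma_i=3$, so the argument applies. It uses only the feasibility constraint $v_1+v_2\le4$, which still holds with unlimited transfers between the players.

**The remark in Section 4.3.** Under the weaker assumption, a program outside the table earns at most $m_i$. The program $D$ earns more than $m_i$ against both types. So the defaults above remain optimal, and the proof of Theorem 4 is unchanged.

The sufficiency arguments for Theorem 2 use the veto only to provide an outcome with payoff $0$. For necessity in parts 2–5, it is enough to recover (8). This is trivial if $\kappa_i=0$.

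Otherwise, consider the environment above. A mechanism that delivers a safe guarantee $g$ must leave its three efficient outcomes unchanged. Applying (1) to type $D$ gives

$$\gamma_ie^i_i\ge(1-\rho_i)\big(g_i(d)+\gamma_ie^i_i\big),$$

that is,

$$(1-\rho_i)\,g_i(d)\,(e^i_i-e^0_i)\le\rho_i\,e^j_i\,e^i_i.$$

Let $e^i_i\to b_i$ and $e^0_i,e^j_i\to m_i$. Dividing by $b_i$ gives (8). ∎
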